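# Hellinger Regret of Lazy Fully Probabilistic Design with Predictor-Normalised Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy fully probabilistic design learns a decision strategy by a weighted Bayes rule. Kárný, Macek and Guy justified this rule asymptotically for weights equal to the ratio of the ideal probability density to the true closed-loop one. These weights require the unknown environment, and the result does not evaluate the loop that is actually closed. This paper analyses computable weights, whose denominator is the learner's own predictor. Their target is the normalised geometric mean of the ideal and of the attainable closed loop nearest to it in Hellinger distance. Suppose that the weights are scaled to be at most 1/2 and that the prior charges models approximating this target. Then, for any environment and any finite planning horizon, the learnt strategy obeys a finite-time regret bound in the Hellinger criterion. The regret is bounded if the prior has an atom at the target. It is logarithmic under a polynomial prior-mass condition, and this order cannot be improved in general. Under the boundedness assumption of the original theorem, with a positive ideal and a model containing the target, stability bounds of the optimal loop transfer to the learning loop.

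**Keywords:** decision making, lazy learning, weighted Bayes rule, Hellinger distance, regret.

## 1 Introduction

A decision maker acting in an unknown environment has to learn from data generated by its own imperfect strategy. Fully probabilistic design (FPD) [6] expresses its aim by an ideal probability density (pd) and seeks the strategy whose closed-loop pd is nearest to this ideal. The usual route estimates the environment and then runs dynamic programming. The *lazy FPD* [7] avoids both steps. It fits a closed-loop model to weighted data and reads the strategy off the resulting predictor.

Its theoretical support is Proposition 1 of Kárný, Macek and Guy [7]. If each record is weighted by the ratio of the ideal pd to the true closed-loop pd, the posterior asymptotically concentrates on the models nearest to the ideal. Since the true pd is unknown, [7] suggests replacing it by a standard Bayesian estimate or by the lazy predictor. It leaves open which option is better and whether the closed loop is stable. The follow-ups [5, 17] develop applications. We know of no convergence result for the second option.

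Related theories address different situations. Importance-weighted learning from adaptive data [1] uses known sampling pds, and the weighted posteriors of [11] fix the weights beforehand. Inverse probability scaling [10] divides rewards by actual outcome probabilities and is analysed as a gradient flow. Geometric means of a target and a sampling pd occur in adaptive importance sampling [8], which has no uncontrolled environment. Logarithmic regret is known for reinforcement learning with Kullback–Leibler regularisation [13, 14, 16]. Those methods optimise another criterion and compute the strategy from a fitted reward or value model. The observation that a bounded likelihood ratio can replace explicit exploration appears in [14].

This paper analyses the predictor-normalised weights and advances on [7] in four respects.

- The weights do not involve the environment.
- The guarantee compares the learnt strategy with all strategies over the planning horizon, in the true environment.
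- The bound holds at finite times and has the optimal order in a parametric family.
- A one-sided bound replaces the two-sided bound on the ratio of the ideal to the model. Even this can be removed, at a slower rate.

Two restrictions apply. The model must approximate an explicit target pd, whereas [7] needs no such assumption. Also, the criterion optimised by these weights is the Hellinger distance, not the Kullback–Leibler divergence (KLD). When the ideal is attainable, the two criteria have the same optimum and the target is the ideal itself.

Section 2 describes the lazy FPD, Section 3 poses the questions and Section 4 answers them. Section 5 gives an example and Section 6 concludes.

Throughout, pds are jointly measurable densities with respect to products of σ-finite measures on standard Borel spaces. Relations between pds hold almost everywhere. We write $\mathrm{KL}(p\|q)=\int p\ln(p/q)$ and
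$$\mathsf h^2(p,q)=1-\int\sqrt{pq}=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$
A factor with exponent zero equals one.

## 2 Lazy FPD

Stage $\tau=1,2,\dots$ produces a record $d_\tau$ of the form $d=(a_1,x_1,\dots,a_H,x_H)$, made of actions $a_i$ and responses $x_i$. The planning horizon $H$ is finite, and $H=1$ is the one-step case analysed in [7]. Every pd at stage $\tau$ may depend arbitrarily on the past $d^{\tau-1}=(d_1,\dots,d_{\tau-1})$. We suppress this dependence.

A *strategy* and a *response model* are products of conditional pds,
$$S(d)=\prod_{i=1}^H S(a_i|a^{i-1},x^{i-1}),\qquad G(d)=\prod_{i=1}^H G(x_i|a^{i},x^{i-1}).$$
Every product $SG$ is a pd of $d$. By the chain rule, every pd of $d$ has this form.

The environment is an unknown response model $F_\tau$. If the strategy $R_\tau$ is applied, the record has the pd $C_\tau=R_\tau F_\tau$. The aim is given by a known ideal pd $I_\tau$.

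The lazy FPD uses a prior $P(\theta)$ and closed-loop models $M_{\tau\theta}(d)$, positive wherever $I_\tau$ is positive. For weights $W_\tau\ge0$, its posterior and predictor at stage $\tau$ are
$$P_\tau(\theta)\propto P(\theta)\prod_{\sigma<\tau}M_{\sigma\theta}(d_\sigma)^{W_\sigma},\qquad \hat M_\tau=\int M_{\tau\theta}P_\tau(\theta)\,\mathrm d\theta=S_\tau G_\tau . \tag{1}$$
The strategy factor $S_\tau$ of the predictor is the *learnt strategy*. We call the loop *self-driven* if $R_\tau=S_\tau$. In [7], all records are re-weighted when the ideal changes. Here each record is weighted once, which is the same for a time-invariant ideal.

Proposition 1 of [7] takes
$$W_\tau=I_\tau(d_\tau)/C_\tau(d_\tau) \tag{2}$$
and assumes a bounded logarithmic ratio, which we use in the uniform form
$$|\ln(I_\tau/M_{\tau\theta})|\le L\quad\text{on }\{I_\tau>0\},\quad\text{for all }\tau,\theta\text{ and all pasts}. \tag{3}$$
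Its proof, which also uses boundedness of the weights, argues that the posterior concentrates on the minimisers of $t^{-1}\sum_{\tau\le t}\mathrm{KL}(I_\tau\|M_{\tau\theta})$.

## 3 Questions Left by the Existing Analysis

Closeness of $\hat M_\tau$ to $I_\tau$ does not imply closeness of $S_\tau F_\tau$ to $I_\tau$, because the decision maker cannot choose the responses. This raises four questions.

i) What is learnt when the predictor replaces $C_\tau$ in (2), and how good is the resulting strategy?

ii) How fast is it learnt, and can another method be faster?

iii) Does the learning preserve stability?

iv) Is the predictor a better denominator than a consistent estimate of $C_\tau$?

## 4 Answers to the Questions

We inspect the weights
$$W_\tau=\eta\,\frac{I_\tau(d_\tau)}{R_\tau(d_\tau)G_\tau(d_\tau)},\qquad\text{where the constant }\eta>0\text{ satisfies }\ 2\eta I_\tau\le R_\tau G_\tau , \tag{4}$$
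with $W_\tau=0$ if $I_\tau(d_\tau)=0$. Thus $W_\tau\le1/2$.

In the self-driven loop the denominator is the predictor $\hat M_\tau$. If $I_\tau\le BM_{\tau\theta}$ for all $\tau,\theta$, then $\eta=1/(2B)$ is admissible in this loop, whatever the environment. This requires only one half of (3).

A strategy is evaluated by the *fidelity* of its true closed loop to the ideal,
$$\Phi_\tau(S)=\Big(\int\sqrt{SF_\tau I_\tau}\Big)^2=\big(1-\mathsf h^2(SF_\tau,I_\tau)\big)^2,\qquad Z_\tau=\sup_S\Phi_\tau(S)\le1 .$$
The squared Hellinger distance is a multiple of a Tsallis divergence, for which FPD is studied in [9]. The recursion in the next proof is ordinary dynamic programming. We need the resulting identity only for the analysis, and the learner never runs the recursion.

**Lemma 1 (On the Optimal Closed Loop)** *Fix a stage and its past, and drop $\tau$. There are a strategy $S^*$ and a response model $G^*$ such that, with $M^*=S^*G^*$,*
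$$FI=Z\,M^*G^*,\qquad \Phi(S)=Z\big(1-\mathsf h^2(SG^*,M^*)\big)^2\quad\text{for every strategy }S. \tag{5}$$
*Hence $S^*$ maximises $\Phi$. If $Z>0$ and $C^*=S^*F$, then $M^*=\sqrt{C^*I/Z}$. If $SF=I$ for some $S$, then $Z=1$ and $M^*=I$.*

**Proof** Let $F_i=F(x_i|a^i,x^{i-1})$ and $I_i=I(a_i,x_i|a^{i-1},x^{i-1})$. Starting from $\Psi_H=1$, define backwards
$$b_i=\int\sqrt{F_iI_i}\,\Psi_i\,\mathrm dx_i,\qquad \Psi_{i-1}^2=\int b_i^2\,\mathrm da_i,\qquad S_i^*=\frac{b_i^2}{\Psi_{i-1}^2},\qquad G_i^*=\frac{\sqrt{F_iI_i}\,\Psi_i}{b_i}.$$
The Cauchy–Schwarz inequality gives $\Psi_i\le1$ by induction. Where a denominator vanishes, take any fixed pd. In all cases
$$\Psi_{i-1}^2S_i^*(G_i^*)^2=F_iI_i\Psi_i^2 .$$
Put $S^*=\prod_iS_i^*$ and $G^*=\prod_iG_i^*$. Applying the last identity successively for $i=1,\dots,H$ gives $\Psi_0^2M^*G^*=FI$. Therefore
$$\int\sqrt{SFI}=\Psi_0\int\sqrt{SG^*\,M^*}\le\Psi_0,$$
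with equality for $S=S^*$. So $Z=\Psi_0^2$ and (5) holds. Multiplying its first identity by $S^*$ gives $C^*I=Z(M^*)^2$. If the ideal is attainable, then $Z=1$, which forces $C^*=I$ and $M^*=I$. □

We call $M_\tau^*$ the *target*. The model and the prior enter the regret bound through the prior probability $P(\boldsymbol\theta_\varepsilon)$ of any measurable set $\boldsymbol\theta_\varepsilon$ such that
$$M_\tau^*\le(1+\varepsilon)^2M_{\tau\theta}\qquad\text{for all }\theta\in\boldsymbol\theta_\varepsilon,\text{ all }\tau\text{ and all pasts}.$$

The use of square roots of likelihood ratios below follows the analysis of tempered posteriors [12, 15]. There the data come from the pd being learnt. Here they do not come from $M^*_\tau$, and both their pd and their weights change with the posterior. Identity (5) resolves this difficulty.

**Proposition 1 (On the Predictor-Normalised Weighted Learning)** *Use (1) with the weights (4), for any environment and any applied strategies satisfying (4). Let $\varepsilon\in[0,1/2]$, $P(\boldsymbol\theta_\varepsilon)>0$, $\delta\in(0,1)$ and*
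$$K_t=2\varepsilon t+\frac1\eta\ln\frac1{\delta P(\boldsymbol\theta_\varepsilon)} .$$
*With probability at least $1-\delta$, simultaneously for all $t$,*
$$\sum_{\tau=1}^t\Big[\max_S\Phi_\tau(S)-\Phi_\tau(S_\tau)\Big]\le4K_t, \tag{6}$$
$$\sum_{\tau=1}^tZ_\tau\int\mathsf h^2(M_{\tau\theta},M_\tau^*)P_\tau(\theta)\,\mathrm d\theta\le8K_t . \tag{7}$$
*Both bounds also hold in expectation, with $\delta$ replaced by $1$.*

**Proof** In Steps 1–3, fix a stage and its past, and drop $\tau$ except in $P_\tau$. If $Z=0$, then $FI=0$ and $W=0$ almost surely. Such a stage contributes nothing, and we put $D=0$ for it. Assume now $Z>0$.

*Step 1: the effect of the weight.* Write $\langle g\rangle=\int_{\{M^*>0\}}gM^*$. By (5), $I>0$ on $\{M^*>0\}$, so $S$ and $G$ are positive there. Also by (5), $M^*(d_\tau)>0$ almost surely when $W>0$. On $\{M^*>0\}$ define
$$r=\sqrt{G^*/G},\qquad s=\sqrt{S/S^*},\qquad w=\int\sqrt{M_\theta/M^*}\,P_\tau(\theta)\,\mathrm d\theta .$$
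The applied strategy cancels in the product $CW$. Hence (5) gives, for every $g\ge0$,
$$\mathbb E[Wg(d_\tau)\,|\,d^{\tau-1}]=\eta\int_{\{I>0\}}\frac{FI}{G}\,g=\eta Z\langle r^2g\rangle . \tag{8}$$
In particular, $\langle r^2\rangle<\infty$.

Both $S^*G$ and $SG^*$ are pds. Therefore $\langle r^{-2}\rangle\le1$ and $\langle s^2\rangle\le1$, and
$$\alpha:=\langle r^2\rangle-1\ge\langle(r-1/r)^2\rangle\ge\langle(r-1)^2\rangle,\qquad \beta:=1-\langle s^2\rangle\ge0 . \tag{9}$$
The Jensen inequality gives $w\le\sqrt{\hat M/M^*}=s/r$. Put $\Delta=s/r-w\ge0$ and
$$\Gamma=2\langle r^2-rs\rangle=\langle(r-s)^2\rangle+\alpha+\beta,\qquad D=\langle r^2(1-w)\rangle=\frac\Gamma2+\langle r^2\Delta\rangle . \tag{10}$$
All terms on the right-hand sides are non-negative.

*Step 2: $D$ controls the strategy.* We have
$$2(1-\langle s\rangle)=\langle(1-s)^2\rangle+\beta\le2\langle(r-s)^2\rangle+2\langle(r-1)^2\rangle+\beta\le2\Gamma .$$
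Together with (5), this gives
$$\mathsf h^2(SG^*,M^*)=1-\langle s\rangle\le\Gamma\le2D,\qquad Z-\Phi(S)=Z(1-\langle s\rangle^2)\le4ZD . \tag{11}$$

*Step 3: $D$ controls the posterior.* Put $q=1/r$. Pointwise,
$$1-qs\le(1-q)+(1-s)+\tfrac12(1-q)^2+\tfrac12(1-s)^2 .$$
Since $\langle q^2\rangle\le1$, we have $\langle(1-q)^2\rangle\le2\langle1-q\rangle$, and likewise for $s$. Moreover, $1-q\le\ln r\le(r^2-1)/2$. Thus
$$1-\langle qs\rangle\le2\langle1-q\rangle+2\langle1-s\rangle\le\alpha+2\Gamma\le3\Gamma .$$
Where $r\ge1/2$, we have $\Delta\le4r^2\Delta$. Where $r<1/2$, we have $q-r\ge3q/4\ge3/2$, so
$$\Delta\le qs\le\frac{s^2+q^2}2\le(s-r)^2+\frac14+\frac89(q-r)^2\le(s-r)^2+(q-r)^2 .$$
By (9) and (10), $\langle\Delta\rangle\le4\langle r^2\Delta\rangle+\Gamma$. Consequently
$$\int\mathsf h^2(M_\theta,M^*)P_\tau(\theta)\,\mathrm d\theta=1-\langle qs\rangle+\langle\Delta\rangle\le4\Gamma+4\langle r^2\Delta\rangle\le8D . \tag{12}$$

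*Step 4: summation over stages.* Define
$$Y_t=\int P(\theta)\prod_{\tau\le t}\Big[(1+\varepsilon)^2\frac{M_{\tau\theta}(d_\tau)}{M_\tau^*(d_\tau)}\Big]^{W_\tau}\mathrm d\theta .$$
Then $Y_0=1$ and $Y_t\ge P(\boldsymbol\theta_\varepsilon)$. As $2W_\tau\le1$, concavity gives $y^{2W_\tau}\le1+2W_\tau(y-1)$ for $y\ge0$. With (1), this yields
$$Y_\tau/Y_{\tau-1}\le1+2W_\tau\big[(1+\varepsilon)w(d_\tau)-1\big].$$
Note that $\langle r^2w\rangle\le\langle rs\rangle\le1+\alpha/2\le1+D$. By (8),
$$\mathbb E[Y_\tau/Y_{\tau-1}\,|\,d^{\tau-1}]\le1-2\eta Z_\tau\big[(1-\varepsilon)D_\tau-\varepsilon\big].$$
Since $1-y\le e^{-y}$, the process
$$U_t=Y_t\exp\Big(2\eta\sum_{\tau\le t}Z_\tau\big[(1-\varepsilon)D_\tau-\varepsilon\big]\Big)$$
is a non-negative supermartingale with $U_0=1$. By Ville's maximal inequality, $\sup_tU_t\le1/\delta$ with probability at least $1-\delta$. Using $Y_t\ge P(\boldsymbol\theta_\varepsilon)$, $Z_\tau\le1$ and $\varepsilon\le1/2$, we obtain on this event
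$$\sum_{\tau\le t}Z_\tau D_\tau\le K_t\qquad\text{for all }t. \tag{13}$$
The Jensen inequality applied to $\mathbb EU_t\le1$ gives (13) in expectation with $\delta=1$. Now (11) and (12) give (6) and (7). □

We call the left-hand side of (6) the *regret*. If $P(\boldsymbol\theta_0)>0$, the expected regret over the whole infinite run is at most $4\eta^{-1}\ln(1/P(\boldsymbol\theta_0))$. If $P(\boldsymbol\theta_\varepsilon)\ge(c\varepsilon)^k$ for all $\varepsilon\le1/2$, the choice $\varepsilon=k/t$ bounds the expected regret by
$$8k+\frac{4k}\eta\ln\frac t{ck},\qquad t\ge2k. \tag{14}$$
The learner uses neither $\varepsilon$ nor $t$. No stationarity, ergodicity or added exploration is assumed.

The next statement is the direct counterpart of Proposition 1 of [7].

**Corollary 1 (Concentration of the Posterior)** *Use the weights (4). Let (3) hold, let $M^*_\tau=M_{\tau\theta^*}$ for some $\theta^*$ and all stages and pasts, and let $P(\boldsymbol\theta_\varepsilon)>0$ for all $\varepsilon>0$. For $y>0$ put*
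$$\boldsymbol b_t=\Big\{\theta:\ \frac1t\sum_{\tau\le t}Z_\tau\mathsf h^2(M_{\tau\theta},M_\tau^*)\ge y\Big\}.$$
*Then, almost surely, $\limsup_t t^{-1}\ln P_{t+1}(\boldsymbol b_t)\le-2\eta y$.*

**Proof** Let $e_\tau=\langle|r^2-1|\rangle$ at stage $\tau$, with $e_\tau=0$ if $Z_\tau=0$. By (9), (10) and the Cauchy–Schwarz inequality,
$$e_\tau=\langle r\,|r-1/r|\rangle\le\sqrt{(1+\alpha)\alpha}\le\sqrt{2D_\tau}+2D_\tau .$$
As $\varepsilon$ and $\delta$ in (13) are arbitrarily small, $\sum_{\tau\le t}Z_\tau D_\tau=o(t)$ almost surely. The Cauchy–Schwarz inequality then gives $\sum_{\tau\le t}Z_\tau e_\tau=o(t)$.

Put $v_{\tau\theta}=M_{\tau\theta}/M_\tau^*$. By (3), $|\sqrt{v_{\tau\theta}}-1|\le e^L$ on $\{I_\tau>0\}$. Concavity and (8) give
$$\mathbb E\big[v_{\tau\theta}(d_\tau)^{W_\tau}\,|\,d^{\tau-1}\big]\le1-2\eta Z_\tau\big[\mathsf h^2(M_{\tau\theta},M_\tau^*)-e^Le_\tau\big].$$
Hence
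$$\int P(\theta)\prod_{\tau\le t}\Big\{v_{\tau\theta}(d_\tau)^{W_\tau}\exp\Big(2\eta Z_\tau\big[\mathsf h^2(M_{\tau\theta},M_\tau^*)-e^Le_\tau\big]\Big)\Big\}\,\mathrm d\theta$$
is a non-negative supermartingale and is almost surely bounded. So the integral of $P(\theta)\prod_{\tau\le t}v_{\tau\theta}(d_\tau)^{W_\tau}$ over $\boldsymbol b_t$ is at most $e^{-2\eta yt+o(t)}$. Its integral over all $\theta$ is at least $P(\boldsymbol\theta_\varepsilon)(1+\varepsilon)^{-t}$. Divide the two bounds and let $\varepsilon\to0$. □

For an attainable ideal, $Z_\tau=1$ and $M_\tau^*=I_\tau$. Corollary 1 then gives concentration on the models near the ideal, as in [7], with an exponential rate and with the predictor in the denominator.

For question iii) we use the inequalities [2]
$$2\mathsf h^2(p,q)\le\mathrm{KL}(p\|q)\le2(2+\ln\Lambda)\,\mathsf h^2(p,q). \tag{15}$$
The first holds for all pds and the second whenever $p\le\Lambda q$. The *optimal loop* is the one that applies $S^*_\tau$ at every stage.

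**Corollary 2 (Transfer of Stability)** *Let the assumptions of Corollary 1 hold, with $I_\tau>0$ everywhere. Run the self-driven loop with $\eta=e^{-L}/2$. Let $\mathcal L_t$ and $\mathcal L_t^*$ be the laws of $d^t$ in this loop and in the optimal loop. Then, for $\varepsilon\in[0,1/2]$,*
$$\mathrm{KL}(\mathcal L_t\|\mathcal L_t^*)\le16(1+2LH)e^L\Big[\varepsilon t+e^L\ln\frac1{P(\boldsymbol\theta_\varepsilon)}\Big]. \tag{16}$$

*a) If $V\ge0$ satisfies $\mathbb E^*\exp\sum_{\tau\le t}V(d_\tau)\le e^{\kappa t}$ for all $t$ in the optimal loop, then $\limsup_tt^{-1}\sum_{\tau\le t}\mathbb EV(d_\tau)\le\kappa$ in the self-driven loop.*

*b) If $P(\boldsymbol\theta_0)>0$, every almost sure property of the infinite trajectory of the optimal loop holds almost surely in the self-driven loop.*

**Proof** Fix a stage. By (3) and (5), $F=ZM^*G^*/I\le Ze^LG^*$. With (11),
$$\mathsf h^2(SF,S^*F)=\tfrac12\int F(\sqrt S-\sqrt{S^*})^2\le Ze^L\,\mathsf h^2(SG^*,M^*)\le2e^LZD .$$
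The ratio $\hat M/M^*$ lies in $[e^{-2L},e^{2L}]$, and so does the ratio of any pair of corresponding marginals. Each decision rule is a quotient of two marginals, so $S\le e^{4LH}S^*$. By (15),
$$\mathrm{KL}(SF\|S^*F)\le8(1+2LH)e^LZD .$$
The chain rule for the KLD and the expectation form of (13) give (16).

By (16), $\mathrm{KL}(\mathcal L_t\|\mathcal L_t^*)=o(t)$. Claim a) follows from the variational inequality $\mathbb Ef\le\ln\mathbb E^*e^f+\mathrm{KL}(\mathcal L_t\|\mathcal L_t^*)$.

For b), take $\varepsilon=0$. The KLD between the laws of the infinite trajectories is the supremum of the finite-time KLDs, so it is finite. This implies absolute continuity. □

For a positive definite quadratic $V$, claim a) gives mean-square stability in the time-averaged sense.

Under the same assumptions, $S^*$ is also within a constant factor of optimal for the usual FPD criterion. Indeed, $C^*/I=Z(M^*/I)^2\le e^{2L}$. Lemma 1 and (15) then give, for every strategy $S$,
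$$\mathrm{KL}(C^*\|I)\le4(1+L)\,\mathsf h^2(SF,I)\le2(1+L)\,\mathrm{KL}(SF\|I). \tag{17}$$

The remaining bound on $I_\tau/M_{\tau\theta}$ can be removed by mixing the ideal into the model.

**Corollary 3 (Learning without Bounded Ratios)** *Let $M_{\tau\theta}$ be arbitrary pds, let $\gamma\in(0,1/4]$ and let $P(\boldsymbol\theta_\gamma)>0$. Run the self-driven loop with the models $(1-\gamma)M_{\tau\theta}+\gamma I_\tau$ and $\eta=\gamma/2$. With probability at least $1-\delta$, for all $t$, the regret is at most*
$$16\gamma t+\frac8\gamma\ln\frac1{\delta P(\boldsymbol\theta_\gamma)} .$$

**Proof** The predictor is at least $\gamma I_\tau$, so (4) holds. For $\gamma\le1/4$ we have $(1+\gamma)^2\le(1-\gamma)(1+2\gamma)^2$. Thus the set $\boldsymbol\theta_\gamma$ of the original model serves as $\boldsymbol\theta_{2\gamma}$ for the mixed one. Apply (6) with $\varepsilon=2\gamma$. □

If $P(\boldsymbol\theta_0)>0$ and the run length $t$ is given, a choice of $\gamma$ of order $t^{-1/2}$ yields regret $O(\sqrt t)$.

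The next proposition shows that the order in (14) is optimal in both $k$ and $t$.

**Proposition 2 (Optimality of the Rate)** *There is an absolute constant $c_0>0$ such that, for every $k\ge1$, some $k$-parameter family of environments has the following properties for all $t\ge2k$. The self-driven lazy FPD has expected regret at most $8k+20k\ln(t/k)$ in every member. Every adaptive method has expected regret at least $c_0k\ln(t/k)$ in some member.*

**Proof** Take $H=1$, $a\in\{1,2\}$, $x\in\{0,1\}$ and $I(a,x)=\frac12\mathbf 1\{x=1\}$. Let $(p_1,\dots,p_k)\in[1/4,3/4]^k$. At the stages $\tau\equiv j \pmod k$, put $F(x=1|a=1)=p_j$ and $F(x=1|a=2)=1$. With $p=p_j$, Lemma 1 gives
$$Z=\frac{1+p}2,\qquad S^*(1)=\frac p{1+p},\qquad M^*(a,x)=S^*(a)\mathbf 1\{x=1\}.$$

Use these targets as the model, with a uniform prior on $\theta\in[1/4,3/4]^k$. Then $I\le\frac52M_{\tau\theta}$, so $\eta=1/5$ is admissible. The set $\{\theta:\max_j|\theta_j-p_j|\le\varepsilon/2\}$ serves as $\boldsymbol\theta_\varepsilon$ and has prior probability at least $\varepsilon^k$. Now (14) gives the upper bound.

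For the lower bound, write a strategy as $S(1)=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and put $\varphi(p)=\arctan\sqrt p$. Then
$$Z-\Phi(S)=Z\sin^2(\varphi-\varphi(p)).$$
Let $\hat p$ be the projection of $\tan^2\varphi$ onto $[1/4,3/4]$. Since $Z\ge1/2$ and $\varphi'(p)\ge1/4$, the stage regret is at least $(\hat p-p)^2/(8\pi^2)$.

Draw the $p_j$ independently from the density $4\cos^2(2\pi(p-1/2))$ on $[1/4,3/4]$, whose Fisher information is $16\pi^2$. Reveal to the method the response that action 1 would have produced at every earlier stage. This can only lower the Bayes risk. Only the $n$ earlier stages with the same $j$ are informative about $p_j$, and each has Fisher information at most $16/3$.

The van Trees inequality [4] bounds the Bayes mean-square error from below by the reciprocal of the sum of the expected data information and the prior information. Thus
$$\mathbb E(\hat p-p_j)^2\ge(16n/3+16\pi^2)^{-1}.$$
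Summing over $n<\lfloor t/k\rfloor$ and $j\le k$ gives a prior-averaged regret of at least $c_0k\ln(t/k)$. Some member of the family attains at least this average. □

Question iv) needs the behaviour of the competing option. The following finite-time, time-averaged version of Corollary 1 of [7] allows an estimated denominator and a misspecified model. Its proof is the standard exponential-weights argument [3].

**Proposition 3 (On Consistent Denominators)** *Let (3) hold. Let $\hat C_\tau$ be pds determined by the past, with $\eta I_\tau\le\hat C_\tau$, and use $W_\tau=\eta I_\tau(d_\tau)/\hat C_\tau(d_\tau)$, set to zero where $I_\tau=0$. For every pd $Q(\theta)$,*
$$\mathbb E\sum_{\tau\le t}\Big[\mathrm{KL}(I_\tau\|\hat M_\tau)-\int\mathrm{KL}(I_\tau\|M_{\tau\theta})Q(\theta)\,\mathrm d\theta\Big]\le\frac1\eta\Big[\mathrm{KL}(Q\|P)+2L\,\mathbb E\sum_{\tau\le t}\int|C_\tau-\hat C_\tau|\Big].$$

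**Proof** On $\{I_\tau>0\}$ put $g_\tau=\int\ln(M_{\tau\theta}/\hat M_\tau)Q(\theta)\,\mathrm d\theta$, so that $|g_\tau|\le2L$. The Jensen inequality, used twice, and $W_\tau\le1$ give
$$\sum_{\tau\le t}W_\tau g_\tau(d_\tau)-\mathrm{KL}(Q\|P)\le\ln\int P(\theta)\prod_{\tau\le t}\Big[\frac{M_{\tau\theta}(d_\tau)}{\hat M_\tau(d_\tau)}\Big]^{W_\tau}\mathrm d\theta=\sum_{\tau\le t}\ln\int P_\tau(\theta)\Big[\frac{M_{\tau\theta}(d_\tau)}{\hat M_\tau(d_\tau)}\Big]^{W_\tau}\mathrm d\theta\le0 .$$
The conditional mean of $W_\tau g_\tau(d_\tau)$ differs from $\eta\int I_\tau g_\tau$ by at most $2L\int|C_\tau-\hat C_\tau|$. The integral $\int I_\tau g_\tau$ is the summand on the left-hand side of the claim. □

Suppose that $\hat C_\tau$ is consistent in time-averaged $L^1$ distance and that the prior charges models arbitrarily close to the ideal, uniformly in KLD. Then the predictor approaches $I_\tau$ in time average. The learnt strategy thus approaches the strategy factor of the ideal, *which does not depend on the environment*. The exact weights (2), scaled by $\eta$, behave in the same way. By contrast, under the assumptions of Proposition 1 for all $\varepsilon>0$, the weights (4) reach the best attainable fidelity in time average.

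## 5 Illustrative Example

Take the two-state, four-action system from Table 1 of [7], with $H=1$. That paper does not print its ideal. We express the preference for state 1 by $I(a,x|x')=\frac14\mathbf 1\{x=1\}$, where $x'$ is the previous state. Lemma 1 gives $S^*(a|x')\propto F(x=1|a,x')$. All numbers below are computed from the formulas, not simulated.

**Table 1.** The system and the optimal decision rule.

| | $a=1$ | $a=2$ | $a=3$ | $a=4$ |
|---|---|---|---|---|
| $F(x=1\mid a,x'=1)$ | 0.9975 | 0.0196 | 0.0196 | 0.9901 |
| $F(x=1\mid a,x'=2)$ | 0.0196 | 0.9901 | 0.9967 | 0.0196 |
| $S^*(a\mid x'=1)$ | 0.4922 | 0.0097 | 0.0097 | 0.4885 |
| $S^*(a\mid x'=2)$ | 0.0097 | 0.4887 | 0.4920 | 0.0097 |

Use the self-driven loop with the models $M_\theta(a,x|x')=\theta_{a|x'}\mathbf 1\{x=1\}$, $\theta_{a|x'}\ge0.005$, and a uniform prior. This class contains both the ideal and the target in its interior.

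With the exact weights (2), scaled to be at most 1, Proposition 3 shows that the learnt rule approaches the uniform one in time average. The desired state then has probability about 0.51. The fidelity is about 0.32 against the optimal 0.51, so the regret grows linearly.

With the weights (4) and $\eta=0.01$, bound (14) applies with $k=6$. The expected regret is $O(\ln t)$ and the learnt rule approaches $S^*$ in time average. The desired state then has probability about 0.975.

## 6 Concluding Remarks

When the ideal is unattainable, the predictor in the denominator of (4) need not approach the true closed-loop pd. This discrepancy is useful. Exact weights cancel the environment from the expected update, whereas the weights (4) retain it in the form (5) required by the Hellinger-optimal design. The rule therefore learns the optimal strategy for a block of $H$ decisions without a backward recursion.

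Optimality holds within each stage, given its past, and not across stages. The stability result is conditional on the stability of the optimal loop. The proof uses the scaling $W_\tau\le1/2$, and we make no claim for unscaled weights.

*Open problems:* i) Find comparably simple weights that reach the KLD-optimal strategy exactly, removing the factor in (17). ii) Describe the limit when the model cannot approximate the target. iii) Reduce the dependence on $1/\eta$, which may grow exponentially with $H$.
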